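# Information bounds in closed form for sine, sine-cosine and Legendre copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of sine, sine-cosine and Legendre copulas can be estimated from a Markov chain by sample moments, however many of them are non-zero. We ask for the smallest asymptotic variance available when this number is unrestricted, and how far the moment estimators can be from it. The bound is the inverse of an infinite Fisher information matrix. We compute this inverse explicitly at every sine and sine-cosine copula whose density is bounded away from zero and infinity. Within the Legendre family, we compute it at the Farlie-Gumbel-Morgenstern copulas. The bound is attained in all three families without smoothness assumptions. On the usual parameter region, the worst efficiency of the moment estimator is exactly $16/(3\pi)-5/4\approx0.448$ for every trigonometric coefficient. It is exactly $15\pi^2/64-5/3\approx0.647$ for Spearman's rho in the Legendre family.

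## 1 Introduction

Longla (2023) built copula families by choosing an orthonormal basis of eigenfunctions and treating the eigenvalues as parameters. Longla and Hamadou (2023) studied estimation for the Markov chains generated by three of these families. They compared moment estimators with the maximum likelihood estimator (MLE) in models with two or four coefficients. One of their main arguments for the moment estimators is that their covariance is explicit, whereas the Fisher information has to be approximated.

The moment estimators have a second advantage. They remain consistent when the copula has more terms than were fitted, and the MLE in general does not (Remark 1). Their natural benchmark is therefore the information bound of the whole family. This leads to our question: *what is the best possible variance when all coefficients are unknown, and how much can the moment estimators lose?* We find that for the two trigonometric families, the inverse Fisher information becomes explicit once the series is no longer truncated.

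Several authors have worked on related bounds. Chen, Wu and Yi (2009) treated copula-based Markov chains with a finite-dimensional copula parameter and an unknown marginal, and noted that their bound has no closed form in general. Explicit bounds for Gaussian copulas are due to Klaassen and Wellner (1997) and Segers, van den Akker and Werker (2014). Greenwood and Wefelmeyer (1999) showed that symmetrized sample moments are efficient when only reversibility is known. Sueishi (2026) obtained bounds for time series under finitely many moment restrictions, while the present families impose infinitely many. Lalancette and Zimmerman (2025) studied copulas whose bivariate densities depend on $u-v$ alone or on $u+v$ alone, for which inference is one-dimensional. Here both variables enter. To our knowledge, the bound had not been computed for any of the three families.

Our tools are classical. The equations that define the bound resemble those of Bickel, Ritov and Wellner (1991) for known marginals. Ours have a Cauchy kernel, and their solution was suggested by the Wiener-Hopf method used for the $H$-equation of Chandrasekhar (1950). For the Legendre family we use the reflection idea of Karlin and McGregor (1959) and Girardeau (1960).

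### 1.1 Definitions and comments

Let $\varphi_0=1,\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $L^2(0,1)$ made of bounded functions. Write $(f\otimes g)(u,v)=f(u)g(v)$ and $e_j=\varphi_j\otimes\varphi_j$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on the unit square. Let $\mathcal D$ be the closed span of $e_0,e_1,\dots$, and let $D$ be the orthogonal projection onto it. The model $\mathcal C$ consists of the copula densities
$$c=1+\sum_{j\ge1}\theta_je_j\in\mathcal D$$
that satisfy $\delta\le c\le B$ almost everywhere for some $0<\delta\le B<\infty$, which may depend on $c$.

We observe a stationary Markov chain $U_0,\dots,U_n$ with uniform marginal and transition density $c$. It is uniformly ergodic because $c\ge\delta$. Put $\mathbb P_nF=n^{-1}\sum_{m=1}^nF(U_{m-1},U_m)$, and let $\operatorname{Var}_cF$ be the variance of $F(U_0,U_1)$.

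The moment estimator is $\hat\theta_j=\mathbb P_ne_j$. Let $a_{jl}=\int\varphi_j^2\varphi_l$. Summing the geometric series in Theorem 3.1 of Longla and Hamadou (2023) gives $\sqrt n(\hat\theta_j-\theta_j)\to N(0,\sigma_j^2)$, where
$$\sigma_j^2=\operatorname{Var}_ce_j+2\theta_j^2\sum_{l\ge1}\frac{a_{jl}^2}{1-\theta_l},\qquad \operatorname{Var}_ce_j=1-\theta_j^2+\sum_{l\ge1}\theta_la_{jl}^2. \tag{1}$$

The Fisher information is the matrix $I_{jl}=\langle e_j,e_l/c\rangle$, $j,l\ge1$. Its spectrum on $\ell^2$ lies in $[1/B,1/\delta]$. We write $V=I^{-1}$, and $I_s$ for the leading $s\times s$ block of $I$. The *efficiency* of $\hat\theta_j$ is $V_{jj}/\sigma_j^2$.

An estimator $T_n$ of $\theta_j$ is *regular* at $c$ if $\sqrt n(T_n-\theta_j(c_n))$ has the same limit law under every sequence $c_n=c+n^{-1/2}\sum_{l=1}^st_le_l$, with $s$ and $t$ fixed.

### 1.2 Structure of the paper and main results

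Section 2 recalls the families and puts the trigonometric ones in additive form. Section 3 contains the formulas for $V$ (Theorems 3.2 and 3.4) and estimators that attain the bound (Theorem 3.3). Section 4 determines when the moment estimators are efficient and gives their sharp worst-case efficiency (Theorem 4.2). Section 5 has concluding remarks, and the proofs are in the appendix.

## 2 Copula families of interest

* **Sine copulas.** The basis is $\varphi_k(u)=\sqrt2\cos k\pi u$, with coefficients $\theta_k=\lambda_k$.
* **Sine-cosine copulas.** The basis consists of $\sqrt2\cos2\pi ku$ and $\sqrt2\sin2\pi ku$, with coefficients $\theta_{2k-1}=\lambda_k$ and $\theta_{2k}=\mu_k$.
* **Legendre copulas.** The basis is $\varphi_k(u)=\sqrt{2k+1}\,P_k(2u-1)$, with coefficients $\theta_k=\lambda_k$. Here $\lambda_1$ is Spearman's rho, and $1+\lambda_1e_1$ is the Farlie-Gumbel-Morgenstern (FGM) density.

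The parameter regions used by Longla and Hamadou (2023), without their boundaries and with any number of terms, take the form
$$\mathcal R=\Big\{c:\ \sum_{j\ge1}|\theta_j|\,\|e_j\|_\infty<1\Big\}\subset\mathcal C .$$
This means $\sum|\theta_j|<1/2$ in the trigonometric families and $\sum(2k+1)|\lambda_k|<1$ in the Legendre family.

Take $\omega=1$ for sine copulas and $\omega=2$ for sine-cosine copulas, and set
$$X=\operatorname{dist}(\omega(u-v),2\mathbb Z),\qquad Y=\operatorname{dist}(\omega(u+v),2\mathbb Z).$$
In the sine family we put $\mu_k=0$ and consider only symmetric functions $F(x,y)$. A function of the form $a(x)+b(y)$ is called *additive*.

**Lemma 1.** *The map $F\mapsto F(X,Y)$ preserves Lebesgue integrals over the unit square. It takes the square integrable additive functions onto $\mathcal D$. Every $c\in\mathcal C$ equals $p(X)+q(Y)$, where $p$ and $q$ take values in a compact subset of $(0,\infty)$. Up to moving a constant from one to the other,*
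$$p(x)=\tfrac12+\sum_k(\lambda_k+\mu_k)\cos k\pi x,\qquad q(y)=\tfrac12+\sum_k(\lambda_k-\mu_k)\cos k\pi y .$$
*For sine copulas we take $p=q$.*

## 3 Parameter estimation

We first record what standard efficiency theory gives for any basis.

**Proposition 3.1.** *Let $c\in\mathcal C$ and $j,l\ge1$.*

1. *There is exactly one $\psi_j\in L^2$ such that*
$$D\psi_j=e_j-\theta_j,\qquad c\psi_j\in\mathcal D. \tag{2}$$
*Moreover, $V_{jl}=\langle\psi_j\psi_l,c\rangle$ and $V_{jj}=\min\{\operatorname{Var}_c\psi:D\psi=e_j\}$.*
2. *The function $\eta_j=e_j-\theta_j-\psi_j$ is the only element of $\mathcal D^\perp$ with $c(e_j-\eta_j)\in\mathcal D$, and*
$$V_{jl}=\operatorname{Cov}_c(e_j,e_l)-\langle\eta_j\eta_l,c\rangle. \tag{3}$$
3. *As $s\to\infty$, $(I_s^{-1})_{jj}$ increases to $V_{jj}$. The limit law of a regular estimator of $\theta_j$ is the convolution of $N(0,V_{jj})$ with some probability measure.*

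**Remark 1.** A truncated MLE can have a variance below $V_{jj}$, but it depends on the truncation being right. Take a sine or Legendre density $1+\lambda_1e_1+\lambda_2e_2\in\mathcal R$ with $\lambda_1\lambda_2\neq0$, and fit one term. The expected score at the true $\lambda_1$ is
$$\lambda_2\iint\frac{e_1e_2}{1+\lambda_1e_1}=-\lambda_2\sum_{r\text{ odd}}\lambda_1^r\Big(\int\varphi_1^{r+1}\varphi_2\Big)^2\ne0,$$
so this MLE is inconsistent.

We now solve (2) for the trigonometric families. Define
$$g_j(x)=\cos k\pi x-\theta_j,\qquad h_j(y)=\pm\cos k\pi y-\theta_j,$$
with the plus sign when $\theta_j$ is $\lambda_k$ and the minus sign when it is $\mu_k$. For $\operatorname{Re}z\ge0$ and real $t$, put
$$S_p(z)=\int_0^1\frac{dx}{p(x)+z},\qquad W(t)=S_p(it)S_q(-it),$$
$$N_j(t)=\int_0^1\frac{g_j(x)\,dx}{p(x)+it}+\int_0^1\frac{h_j(y)\,dy}{q(y)-it}.$$

**Theorem 3.2.** *For every sine or sine-cosine density $c\in\mathcal C$, the inverse Fisher information is*
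$$V_{jl}=\int_0^1\frac{g_j(x)g_l(x)}{S_q(p(x))}dx+\int_0^1\frac{h_j(y)h_l(y)}{S_p(q(y))}dy-\frac1{2\pi}\int_{\mathbb R}\frac{N_j(t)N_l(t)}{W(t)}dt. \tag{4}$$
*The solution of (2) is $\psi_j=\Psi_j(X,Y)$, where*
$$\Psi_j(x,y)=\frac1{p(x)+q(y)}\Big(\frac{g_j(x)}{S_q(p(x))}+\frac{h_j(y)}{S_p(q(y))}\Big)-\frac1{2\pi}\int_{\mathbb R}\frac{N_j(t)\,dt}{W(t)(p(x)+it)(q(y)-it)}. \tag{5}$$
*All integrals converge absolutely.*

For a sine copula, write $f=2p=1+2\sum\lambda_k\cos k\pi x$. Formula (4) then reads
$$V_{jl}=\int_0^1\frac{g_jg_l}{S_f(f)}\,dx-\frac2\pi\int_0^\infty\frac{R_j(t)R_l(t)}{|S_f(it)|^2}\,dt,\qquad R_j(t)=\int_0^1\frac{g_jf}{f^2+t^2}\,dx .$$

We give two estimators that attain the bound. Both use an integer $J=J_n\to\infty$.

**(a) Trigonometric families.** Let $\hat f_X$ and $\hat f_Y$ be the histogram densities, with $J$ equal bins, of $X$ and $Y$ evaluated at the observed transitions. For sine copulas, replace both by their average. Put $\hat c=\hat f_X(X)+\hat f_Y(Y)-1$. Let $\hat\psi_j$ be given by (5), with $\hat c$ in place of $c$ and with $\hat\theta_j$ in place of $\theta_j$ in $g_j$ and $h_j$. Set
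$$\tilde\theta_j=\hat\theta_j+\mathbb P_n\hat\psi_j .$$
If $\hat c$ is not positive, keep $\hat\theta_j$. This estimator needs no optimization and no matrix inversion, and the integrand in (5) is a rational function of $t$.

**(b) All three families.** Let $\hat\eta_j$ minimize $\mathbb P_n(e_j-\eta)^2$ over the span of the $\varphi_r\otimes\varphi_l$ with $0\le r,l<J$ and $r\ne l$. Set $\tilde\theta_j=\mathbb P_n(e_j-\hat\eta_j)$. This is the known device of using a growing number of moment restrictions or control variates; see Chamberlain (1987) and Portier and Segers (2019).

**Theorem 3.3.** *Assume $J^4/n\to0$ in case (a) and $J^8/n\to0$ in case (b). At every $c\in\mathcal C$,*
$$\sqrt n(\tilde\theta_j-\theta_j)=\sqrt n\,\mathbb P_n\psi_j+o_P(1).$$
*These estimators are regular. Any finite set of them is asymptotically normal, with the corresponding block of $V$ as covariance matrix.*

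### 3.1 Applications to some examples

For the sine and Legendre bases, $\varphi_1\varphi_k=b_{k+1}\varphi_{k+1}+b_k\varphi_{k-1}$ when $k\ge1$. In the sine case $b_1=1$ and $b_k^2=1/2$ for $k\ge2$. In the Legendre case $b_k^2=3k^2/(4k^2-1)$. The next result treats copulas with one term, which include the FGM copulas. The other coefficients are still regarded as unknown.

**Theorem 3.4.** *Let $c=1+\lambda e_1\in\mathcal C$ be a sine or Legendre density, and put*
$$A_k=\lambda b_kb_{k+1}(\varphi_{k+1}\otimes\varphi_{k-1}-\varphi_{k-1}\otimes\varphi_{k+1}).$$
*Then $V_{kl}=\operatorname{Cov}_c(e_k,e_l)-\langle A_k,A_l/c\rangle$ for all $k,l\ge1$. In the sine family this gives*
$$V_{11}=\frac8\pi\int_0^1\sqrt{(1-s^2)(1-4\lambda^2s^2)}\,ds-1-\lambda^2. \tag{6}$$
*In the Legendre family it gives the bound for Spearman's rho at the FGM copula,*
$$V_{11}=1-\lambda^2-2\sum_{r\ge1}(3\lambda)^{2r}\Big(\frac1{(2r-1)(2r+3)}-\frac1{(2r+1)^2}\Big). \tag{7}$$

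As $|\lambda|\uparrow1/2$, (6) tends to $16/(3\pi)-5/4$. As $|\lambda|\uparrow1/3$, (7) tends to $\frac89-2\big(\frac13-\frac{\pi^2}8+1\big)=\frac{\pi^2}4-\frac{16}9$.

## 4 Comparative study for the 3 families

**Proposition 4.1.** *On $\mathcal C$ we have $V_{jj}\le\sigma_j^2$. In the sine and Legendre families, equality holds exactly at independence. In the sine-cosine family, $\hat\lambda_k$ is efficient exactly when all coefficients other than $\mu_k$ vanish, and $\hat\mu_k$ is efficient exactly when all coefficients other than $\lambda_k$ vanish.*

The moment estimators are thus inefficient at almost every dependent copula. On $\mathcal R$, however, their loss is bounded by a sharp constant.

**Theorem 4.2.** *For every coefficient of the sine family and of the sine-cosine family,*
$$\inf_{c\in\mathcal R}\frac{V_{jj}}{\sigma_j^2}=\gamma_T:=\frac{16}{3\pi}-\frac54=0.4476\ldots$$
*For Spearman's rho in the Legendre family,*
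$$\inf_{c\in\mathcal R}\frac{V_{11}}{\sigma_1^2}=\gamma_L:=\frac{15\pi^2}{64}-\frac53=0.6465\ldots$$

To match the estimators of Theorem 3.3 on $\mathcal R$, the moment estimators therefore need at worst about $2.23$ and $1.55$ times as many observations, respectively.

**Remark 2.** When $\theta_j$ is a trigonometric coefficient $\lambda_k$ or $\mu_k$, formula (1) becomes
$$\sigma_j^2=1+\frac{\lambda_{2k}}2+\frac{\theta_j^2\lambda_{2k}}{1-\lambda_{2k}}. \tag{8}$$
Outside $\mathcal R$ the loss is unbounded. Take the Poisson kernel $\lambda_k=\rho^k$, $\mu_k=0$, and let $\rho\uparrow1$. The asymptotic variance of $\hat\lambda_k$ tends to infinity, while (1) and (3) keep the bound below $3/2$.

**Remark 3.** The loss also persists at high frequencies. Fix a trigonometric $c\in\mathcal C$ and let $j\to\infty$. Then $\sigma_j^2\to1$. By the Riemann-Lebesgue lemma and dominated convergence in (4),
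$$V_{jj}\to\frac12\int_0^1\frac{dx}{S_q(p(x))}+\frac12\int_0^1\frac{dy}{S_p(q(y))}.$$
By the inequality between harmonic and arithmetic means, this limit is less than $1$ unless $c=1$.

## 5 Conclusions and remarks

For the two trigonometric families, an explicit variance, consistency under any number of terms, and efficiency can all be had at once. The Fisher information of one transition equals that of one pair drawn from the copula. The formulas for $V$ therefore also apply to independent pairs with uniform marginals.

For the Legendre family, the bound is attained on all of $\mathcal C$. We have a closed form only at the FGM copulas, and a sharp constant only for Spearman's rho. Throughout, the marginal distribution is known, as in Longla and Hamadou (2023). Whether a formula like (4) exists when it is unknown remains open.

## 6 Appendix of proofs

### 6.1 Proof of Lemma 1

The function $F(X,Y)$ has period $2/\omega$ in $u$ and in $v$. The map $(u,v)\mapsto(u-v,u+v)$ preserves Haar measure on the corresponding torus, so the average of $F(X,Y)$ over this torus is $\iint F$. For $\omega=2$, the unit square is a full period. For $\omega=1$, changing the sign of $u$ or of $v$ exchanges $X$ and $Y$. For symmetric $F$, the average over the unit square is then again the average over the torus.

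The product formulas for sines and cosines give $e_j=\cos k\pi X\pm\cos k\pi Y$, with the same sign as in $h_j$. Since the cosines are complete in $L^2(0,1)$, this identifies $\mathcal D$ and gives the series for $p$ and $q$. Finally, the essential infimum of $p(x)+q(y)$ is the sum of the two essential infima, and likewise for suprema. Moving a constant so that the two infima are equal gives $\delta/2\le p,q\le B$. ∎

### 6.2 Proof of Proposition 3.1

The operator $d\mapsto D(d/c)$ is positive and invertible on $\mathcal D$. Hence (2) has a unique solution $\psi_j=d_j/c$. Since
$$\langle d_j,1\rangle=\langle\psi_j,c\rangle=\langle e_j-\theta_j,c\rangle=0,$$
the function $d_j$ lies in the closed span of $e_1,e_2,\dots$. The equations $\langle e_l,\psi_j\rangle=\mathbf 1_{j=l}$ then give $d_j=\sum_lV_{lj}e_l$. Thus $\langle\psi_j\psi_l,c\rangle=\langle d_j,e_l-\theta_l\rangle=V_{jl}$.

If $D\psi=e_j$, then $\psi=\theta_j+\psi_j+\eta$ with $\eta\in\mathcal D^\perp$. Such an $\eta$ is orthogonal to $c$ and to every $c\psi_l$, so $\operatorname{Var}_c\psi=V_{jj}+\langle\eta^2,c\rangle$. The same orthogonality gives (3). The condition in part 2 holds by (2). It says that $\eta_j$ is the projection of $e_j$ on $\mathcal D^\perp$ in $L^2(c)$, which is unique.

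The number $(I_s^{-1})_{jj}$ is the maximum of $2t_j-t'It$ over vectors supported on $\{1,\dots,s\}$. It therefore increases to $V_{jj}$.

The scores $(e_l/c)(U_{m-1},U_m)$ are bounded, stationary, ergodic martingale differences. A Taylor expansion and the martingale central limit theorem give local asymptotic normality of the $s$-dimensional submodel, with information $I_s$. By the convolution theorem of Hájek (1970), the limit law of a regular estimator has the factor $N(0,(I_s^{-1})_{jj})$ for each $s\ge j$. Let $s\to\infty$ and apply Lévy's continuity theorem to the other factor. ∎

### 6.3 Proof of Theorem 3.2

We drop the index $j$. Only the boundedness of $g,h$ and the equality $\int g=\int h$ are used in Steps 1 and 2.

*Step 1: convergence and additivity.* On $\operatorname{Re}z\ge0$, the function $S_p$ is holomorphic and has positive real part, and $S_p(z)=1/z+O(|z|^{-2})$ at infinity. The same is true of $S_q$. Put
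$$G(z)=\int_0^1\frac{g(x)\,dx}{p(x)+z},\qquad H(z)=\int_0^1\frac{h(y)\,dy}{q(y)-z}.$$
Since $\int g=\int h$, we have $G(z)+H(z)=O(|z|^{-2})$. As $N(t)=G(it)+H(it)$, the ratio $N/W$ is bounded. The integrals in (4) and (5) therefore converge absolutely, the latter uniformly in $(x,y)$. The substitution $t\mapsto-t$ shows that $\Psi$ is real, and symmetric in the sine case.

We use the identity
$$\frac{p(x)+q(y)}{(p(x)+it)(q(y)-it)}=\frac1{p(x)+it}+\frac1{q(y)-it}. \tag{9}$$
Truncating the integral in (5) to $[-T,T]$ shows that $(p(x)+q(y))\Psi$ is a uniform limit of additive functions. So it is additive.

*Step 2: the margins of $\Psi$ are $g$ and $h$.* Fix $x$ and let $\phi(z)=1/\big(S_p(z)(p(x)+z)\big)$. This function is bounded and holomorphic on $\operatorname{Re}z\ge0$. Integrating (5) in $y$ gives
$$\int_0^1\Psi(x,y)\,dy=g(x)+\int_0^1h(y)\phi(q(y))\,dy-\frac1{2\pi i}\int_{-i\infty}^{i\infty}(G+H)\phi\,dz. \tag{10}$$
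The last integrand is $O(|z|^{-2})$. We may therefore replace the imaginary axis by a clockwise loop around $[\inf q,\sup q]$ in the right half-plane. The term $G\phi$ is holomorphic inside the loop and contributes zero. By Cauchy's formula, the term $H\phi$ contributes $\int h(y)\phi(q(y))\,dy$.

The last two terms of (10) cancel, so $\int\Psi\,dy=g(x)$. Exchanging $(p,g,t)$ with $(q,h,-t)$ gives $\int\Psi\,dx=h(y)$.

*Step 3: identification.* By Lemma 1 and Step 1, $c\,\Psi_j(X,Y)\in\mathcal D$. By Step 2, $\iint\Psi_j=-\theta_j$ and
$$\iint\Psi_j(x,y)(\cos r\pi x\pm\cos r\pi y)\,dx\,dy=\int_0^1 g_j\cos r\pi x\,dx\pm\int_0^1 h_j\cos r\pi y\,dy .$$
For $r\ge1$, the right side is $1$ for the frequency and sign of $e_j$, and $0$ otherwise. This proves (2).

Finally, $V_{jl}=\iint(p+q)\Psi_j\Psi_l$. Insert (5) for $\Psi_j$, and use (9) together with the margins of $\Psi_l$. The three resulting terms are those of (4). ∎

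### 6.4 Proof of Theorem 3.3

Write $\mathbb G_nF=\sqrt n(\mathbb P_nF-\langle F,c\rangle)$.

**Lemma 2.** *There is a constant $K$, depending on $c$, such that $\mathbb E(\mathbb G_nF)^2\le K\|F\|^2$ for all $F\in L^2$. If $\hat F$ is a random element of a non-random space of dimension $d_n$, then $|\mathbb G_n\hat F|\le\|\hat F\|\,O_P(\sqrt{d_n})$.*

*Proof.* On mean-zero functions, the transition operator acts through the kernel $c-\delta\ge0$, whose row and column integrals are $1-\delta$. Its norm there is at most $1-\delta$. By the Markov property, the covariance of $F(U_0,U_1)$ and $F(U_m,U_{m+1})$ is at most $(1-\delta)^{m-1}B\|F\|^2$ in absolute value for $m\ge1$. Summing gives the first claim. For the second, expand $\hat F$ in an orthonormal basis of the space and use the Cauchy-Schwarz inequality. ∎

*Case (a).* The function $c_J=\mathbb E\hat c$ is obtained by averaging $p(x)+q(y)$ over the cells of the $J\times J$ grid. Hence $\delta\le c_J\le B$ and $c_J\to c$ in $L^2$. By Lemma 2, each histogram height has variance $O(J/n)$. Summing over the bins gives $\|\hat c-c_J\|_\infty=O_P(J/\sqrt n)$. In particular, $\delta/2\le\hat c\le2B$ with probability tending to one.

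For $\delta/2\le w\le2B$, let $T_wd=D(d/w)$ on $\mathcal D$, and put $\psi[w,\tau]=w^{-1}T_w^{-1}(e_j-\tau)$. Section 6.3 remains valid with any constant in place of $\theta_j$ in $g_j$ and $h_j$, so $\hat\psi_j=\psi[\hat c,\hat\theta_j]$. Put $\psi^J=\psi[c_J,\theta_j]$. We have
$$\|T_w^{-1}\|\le2B,\qquad T_w^{-1}-T_{w'}^{-1}=T_w^{-1}(T_{w'}-T_w)T_{w'}^{-1}.$$
It follows that $\|\hat\psi_j-\psi^J\|=O_P(J/\sqrt n)$. Multiplication by $1/c_J$ converges strongly to multiplication by $1/c$, so it also follows that $\|\psi^J-\psi_j\|\to0$.

By (5), on each cell both $\hat\psi_j$ and $\psi^J$ are linear combinations of $1$, $\cos k\pi X$ and $\cos k\pi Y$. They lie in a non-random space of dimension at most $3J^2$. Moreover, $\langle\hat\psi_j,c\rangle=\langle e_j-\hat\theta_j,c\rangle=\theta_j-\hat\theta_j$. Lemma 2 now gives
$$\sqrt n(\tilde\theta_j-\theta_j)=\mathbb G_n\hat\psi_j=\mathbb G_n\psi_j+O_P(\|\psi^J-\psi_j\|)+O_P(J^2/\sqrt n).$$

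*Case (b).* Take $J>j$. Let $\Gamma$ and $\hat\Gamma$ be the Gram matrices of the $J^2$ functions $\varphi_r\otimes\varphi_l$, $r,l<J$, under $c$ and under $\mathbb P_n$. The spectrum of $\Gamma$ lies in $[\delta,B]$. For all three bases, $\kappa=\sum_{l<J}\varphi_l^2$ satisfies $\kappa\le J^2$ and $\int\kappa=J$. By Lemma 2, in the Frobenius norm,
$$\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le\frac Kn\Big(\int\kappa^2\Big)^2\le\frac{KJ^6}n .$$
Let $\eta^J$ be the projection of $e_j$, in $L^2(c)$, on the regression space. The normal equations give $\|\hat\eta_j-\eta^J\|=O_P(J^3/\sqrt n)$. The regression spaces increase to a dense subspace of $\mathcal D^\perp$, so $\eta^J\to\eta_j$. Since $\langle\hat\eta_j,c\rangle=0$, Lemma 2 gives
$$\sqrt n(\tilde\theta_j-\theta_j)=\mathbb G_n(e_j-\hat\eta_j)=\mathbb G_n\psi_j+O_P(\|\eta^J-\eta_j\|)+O_P(J^4/\sqrt n).$$

*Conclusion.* We have $\int c\psi_j\,dv=\int d_j\,dv=0$, so the $\psi_j(U_{m-1},U_m)$ are martingale differences. The martingale central limit theorem gives joint normality with covariance $V$. Under $c+n^{-1/2}\sum t_le_l$, Le Cam's third lemma shifts the limit by $\sum_lt_l\langle\psi_j,e_l\rangle=t_j$. This is regularity. ∎

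### 6.5 Proof of Theorem 3.4

Write $F^*(u,v)=F(v,u)$. Let $\mathcal E$ be the closed span of the $\varphi_r\otimes\varphi_l$ with $r-l\in\{2,4,6,\dots\}$. The spaces $\mathcal E$, $\mathcal D$ and $\mathcal E^*$ are orthogonal. Multiplication by $e_1$ changes $r-l$ by $0$ or $\pm2$. Hence $c\,\mathcal E\subset\mathcal E\oplus\mathcal D$. The uniformly convergent series $1/c=\sum_m(-\lambda e_1)^m$ shows that $\mathcal E\oplus\mathcal D\oplus\mathcal E^*$ is stable under division by $c$.

Put $E_k=\lambda b_kb_{k+1}\varphi_{k+1}\otimes\varphi_{k-1}\in\mathcal E$, so that $A_k=E_k-E_k^*$. The function $A_k/c$ is antisymmetric, so it equals $\zeta_k-\zeta_k^*$ for some $\zeta_k\in\mathcal E$. Comparing the $\mathcal E$-components in $c\zeta_k-c\zeta_k^*=E_k-E_k^*$ gives $c\zeta_k-E_k\in\mathcal D$. The three-term recurrence gives $ce_k-E_k-E_k^*\in\mathcal D$. Therefore $c(e_k-\zeta_k-\zeta_k^*)\in\mathcal D$, and Proposition 3.1 yields $\eta_k=\zeta_k+\zeta_k^*$. It follows that
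$$\langle\eta_k\eta_l,c\rangle=2\langle E_k,\zeta_l\rangle=\langle A_k,A_l/c\rangle,$$
and (3) gives the general formula.

For $k=1$, set $(\xi(u),\beta)=(\cos\pi u,2\lambda)$ in the sine case and $(2u-1,3\lambda)$ in the Legendre case. Then $c=1+\beta\xi(u)\xi(v)$, $A_1=\beta(\xi(u)^2-\xi(v)^2)$ and $\operatorname{Var}_ce_1=1-\lambda^2$. With $M_r=\int\xi^{2r}$, expanding $1/c$ gives
$$V_{11}=1-\lambda^2-2\sum_{r\ge1}\beta^{2r}(M_{r-1}M_{r+1}-M_r^2).$$
In the Legendre case $M_r=1/(2r+1)$, which is (7). In the sine case $M_r=\binom{2r}r4^{-r}$, and
$$M_{r-1}M_{r+1}-M_r^2=\frac{M_r^2}{(2r-1)(r+1)}.$$
Formula (6) now follows from
$$\sqrt{1-z}=1-\sum_{r\ge1}\frac{M_rz^r}{2r-1},\qquad\frac4\pi\int_0^1s^{2r}\sqrt{1-s^2}\,ds=\frac{M_r}{r+1}.\qquad∎$$

### 6.6 Proof of Proposition 4.1

By (1) and (3), $\sigma_j^2-V_{jj}$ is the sum of $\langle\eta_j^2,c\rangle$ and a non-negative multiple of $\theta_j^2$. Moreover, $\eta_j=0$ exactly when $ce_j\in\mathcal D$. In that case $\int ce_j\,dv=\theta_j\varphi_j(u)^2$ is constant, which forces $\theta_j=0$. So equality holds exactly when $ce_j\in\mathcal D$.

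In the trigonometric families, let $p_0$ and $q_0$ be the centred versions of $p$ and $q$, and let $C(x)=\cos k\pi x$. The product $ce_j$ is additive exactly when $C\otimes q_0\pm p_0\otimes C=0$. This means $p_0=aC$ and $q_0=\mp aC$ for some constant $a$, which is the stated condition. In the sine family, $p_0=q_0$ forces $a=0$.

In the Legendre family, $\int\varphi_a\varphi_j\varphi_r$ vanishes when one index exceeds the sum of the other two, and is non-zero when it equals that sum. Suppose $ce_j\in\mathcal D$. Its coefficient on $\varphi_{r-j}\otimes\varphi_{r+j}$ is a non-zero multiple of $\lambda_r$, so $\lambda_r=0$ for $r\ge j$. If $r\ge1$ were the largest index with $\lambda_r\neq0$, the coefficient on $\varphi_{j-r}\otimes\varphi_{j+r}$ would be non-zero. Hence $c=1$. ∎

### 6.7 Proof of Theorem 4.2

Fix $j$. For any bounded density $c\in\mathcal D$, put $v(c)=\inf\{\operatorname{Var}_c\psi:D\psi=e_j\}$. On $\mathcal C$ this is $V_{jj}$, and $v(1)=1$. For each $\psi$ the variance is continuous along segments, so
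$$v(c)\ge\limsup_{\beta\uparrow1}v(1-\beta+\beta c). \tag{11}$$
Call $1\pm e_l/\|e_l\|_\infty$ the *vertices*. Every $c\in\mathcal R$ is a mixture $\alpha_0+\sum_{l\ge1}\alpha_lc_l$, where $\alpha_l=|\theta_l|\,\|e_l\|_\infty$ and $c_l$ is the vertex with the sign of $\theta_l$. The variance under a mixture is at least the mixture of the variances. Hence
$$v(c)\ge\alpha_0+\sum_{l\ge1}\alpha_lv(c_l). \tag{12}$$

*1. The trigonometric families.* Let $\theta_j$ be $\lambda_k$ or $\mu_k$. We bound $v$ at each vertex through (11).

Suppose first that $\theta_j$ is the only non-zero coefficient. Formula (4) depends only on the laws of $(p,g_j)$ and $(q,h_j)$ under Lebesgue measure. These laws are the same as for the sine density $1+\theta_je_1$ and its first coefficient. So $V_{jj}$ is given by (6) with $\lambda=\theta_j$, and $v\ge\gamma_T$ at both vertices of this axis. On this axis $\sigma_j^2=1$, so the infimum in the theorem is at most $\gamma_T$.

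On any other axis $\theta_j=0$, and the series $p,q$ of Lemma 1 are positive. Step 2 of Section 6.3 and Jensen's inequality give
$$V_{jj}=\iint\Psi_j^2(p+q)\ge\int g_j^2p+\int h_j^2q=\frac{1+\lambda_{2k}}2 .$$
Thus $v\ge3/4$ at the vertex $\lambda_{2k}=1/2$, and $v\ge1/2$ at those vertices where $\theta_j=\lambda_{2k}=0$.

It remains to treat $\lambda_{2k}=-\beta/2$, with all other coefficients zero. Here $p=q$ is an even function of $\cos k\pi x$, so $N_j=0$. With $C=\cos2k\pi x$, formula (4) gives, as $\beta\uparrow1$,
$$V_{jj}=\int_0^1\frac{1+C}2\sqrt{(2-\beta C)^2-\beta^2}\,dx\ \longrightarrow\ \frac1{2\pi}\int_{-1}^1\sqrt{4-(C-1)^2}\,dC=\frac12 .$$

Now take $c\in\mathcal R$ and let $\alpha=2\max(\lambda_{2k},0)$. Since $\gamma_T<1/2$, (12) gives $V_{jj}\ge(1-\alpha)\gamma_T+\frac34\alpha$. If $\lambda_{2k}>0$, then $\theta_j^2\le(\frac12-\lambda_{2k})^2\le(1-\lambda_{2k})/4$. In all cases, (8) therefore gives $\sigma_j^2\le1+\frac38\alpha$. As $\frac34>\frac{11}8\gamma_T$, we conclude that $V_{jj}\ge\gamma_T\sigma_j^2$.

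*2. The Legendre family.* Formula (1) gives
$$\sigma_1^2=1+\frac35\lambda_1^2+\frac45\lambda_2+\frac85\,\frac{\lambda_1^2\lambda_2}{1-\lambda_2}.$$
By (7), the efficiency along the FGM axis tends to $\frac{15}{16}\big(\frac{\pi^2}4-\frac{16}9\big)=\gamma_L$. So the infimum is at most $\gamma_L$. By (11), $v\ge\frac{16}{15}\gamma_L$ at both FGM vertices.

If $\lambda_2\ge0$, then $\lambda_1^2\le(1-\lambda_2)/9$ on $\mathcal R$. Therefore
$$\sigma_1^2\le1+\frac{\alpha_1}{15}+\frac{\alpha_2}5\quad(\lambda_2\ge0),\qquad\sigma_1^2\le1+\frac{\alpha_1}{15}-\frac{4\alpha_2}{25}\quad(\lambda_2\le0).$$
Write $c_l^\pm=1\pm P_l(2u-1)P_l(2v-1)$. Since $\gamma_L<0.65$, by (12) it suffices to prove
$$v(c_2^+)\ge0.78,\qquad v(c_2^-)\ge0.55,\qquad v(c_l^\pm)\ge0.65\quad(l\ge3). \tag{13}$$

If $D\psi=e_1$, then $\langle\psi-a,e_1\rangle=1$ for every constant $a$. The Cauchy-Schwarz inequality and the geometric series give
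$$\frac1{v(c_l^\pm)}\le\iint\frac{e_1^2}{c_l^\pm}\le1\mp\nu_1^2+\sum_{r\ge2}\nu_r^2,\qquad\nu_r=\frac32\int_{-1}^1x^2P_l(x)^r\,dx. \tag{14}$$
For the second inequality, expand at $1-\beta+\beta c_l^\pm$ and apply Fatou's lemma. Since $|P_l|\le1$, we have $|\nu_r|\le\nu_2=(b_l^2+b_{l+1}^2)/(2l+1)$ for $r\ge2$.

For $l=2$, we have $\nu_1=2/5$ and $\nu_2=11/35$. The substitution $w=P_2(x)$ gives $|\nu_r|\le\int_{-1/2}^1|w|^rdw\le\frac{17}{16(r+1)}$ for $r\ge3$. Hence
$$\sum_{r\ge2}\nu_r^2\le\Big(\frac{11}{35}\Big)^2+\Big(\frac{17}{16}\Big)^2\Big(\frac{\pi^2}6-\frac{49}{36}\Big)<0.42 .$$
By (14), $v(c_2^+)\ge1/1.26$ and $v(c_2^-)\ge1/1.58$, as required.

For $l\ge3$, we have $\nu_1=0$. Put $s=1-x^2$. Laplace's integral for $P_l$ (Szegő (1975)) implies
$$|P_l(x)|\le\frac1\pi\int_0^\pi(1-s\sin^2t)^{l/2}\,dt .$$
Any bound $|P_l|\le w(s)$ gives $|\nu_r|\le\frac32\int_0^1\sqrt{1-s}\,w(s)^r\,ds$.

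* For $l=3$, the inequality $(1-z)^{3/2}\le(1-z)(1-z/2)$ allows $w=1-\frac34s+\frac3{16}s^2$. Since $\sqrt{1-s}\le\frac43|w'|$, we get $|\nu_r|\le2/(r+1)$. Also $\nu_2<2/9$, and $\nu_r=0$ for odd $r$. Separating $r\le8$ from $r\ge10$ gives $\sum_{r\ge2}\nu_r^2\le4(2/9)^2+4/18<0.43$.
* For $l\ge4$, take $w=1-s+\frac38s^2$. Since $\sqrt{1-s}\le\frac2{\sqrt3}|w'|$, we get $|\nu_r|\le\sqrt3/(r+1)$. Also $\nu_2\le32/189<0.17$. Separating $r\le9$ from $r\ge10$ gives $\sum_{r\ge2}\nu_r^2\le8(0.17)^2+3/10<0.532$.

In both cases (14) gives $v(c_l^\pm)\ge1/1.532>0.65$. This proves (13) and the theorem. ∎

## References

Bickel, P.J., Ritov, Y., Wellner, J.A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* 19, 1316–1346.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

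Chandrasekhar, S. (1950). *Radiative Transfer.* Oxford University Press.

Chen, X., Wu, W.B., Yi, Y. (2009). Efficient estimation of copula-based semiparametric Markov models. *Ann. Statist.* 37, 4214–4253.

Girardeau, M. (1960). Relationship between systems of impenetrable bosons and fermions in one dimension. *J. Math. Phys.* 1, 516–523.

Greenwood, P.E., Wefelmeyer, W. (1999). Reversible Markov chains and optimality of symmetrized empirical estimators. *Bernoulli* 5, 109–123.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14, 323–330.

Karlin, S., McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.* 9, 1141–1164.

Klaassen, C.A.J., Wellner, J.A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3, 55–77.

Lalancette, M., Zimmerman, R. (2025). A tractable family of smooth copulas with rotational dependence: properties, inference, and application. arXiv:2509.26635.

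Longla, M. (2023). New copula families and mixing properties. arXiv:2308.11074.

Longla, M., Hamadou, M.-A. (2023). Estimation problems for some perturbations of the independence copula. arXiv:2308.14282.

Portier, F., Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 1168–1186.

Segers, J., van den Akker, R., Werker, B.J.M. (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Ann. Statist.* 42, 1911–1940.

Sueishi, N. (2026). Semiparametric efficiency bounds for moment restriction models with time series observations. arXiv:2612.30007.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
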